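# Limit Cycles and the Critical Population Size of Interacting Metropolis Models

Claude

*Autonomous unpublished manuscript*

**Summary.** The interacting Metropolis model of Del Moral and Doucet is a system of $N$ particles whose mean field limit converges at a rate that does not depend on the target. We show that the particles do not inherit this property, even with independent proposals, for which the limit is at equilibrium after one step.

We consider kernels with densities bounded above and below with respect to an atomless measure, and exponentially distributed energies whose range grows like $\log N$. For inverse temperatures $1<\beta<4$ other than the Beraha numbers, we identify the large population limit on the logarithmic scale. It is a piecewise affine dynamical system. For every $p\geqslant3$ there is an open set of parameters for which the population leaves the target once every $p$ steps, and keeps this phase for $N^c$ generations.

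Under a mixing condition we also prove a time-uniform error bound of order $(\mathrm e^{\operatorname{osc}(H)}/N)^{1/2}$ for every bounded energy $H$. The examples show that the exponent of $\mathrm e^{\operatorname{osc}(H)}$ is optimal. All results hold for every unbiased selection rule with conditionally independent draws.

**Key words:** Interacting particle systems, Metropolis algorithm, Feynman–Kac flows, forgetting, limit cycles, Beraha numbers.

**MSC (2020):** 65C35, 65C05, 60K35.

## 1 Introduction

Del Moral and Doucet [6] proposed to use the Metropolis ratio as the fitness function of a genetic algorithm. With infinitely many particles the algorithm becomes a Feynman–Kac flow whose fixed point is the target. Their main observation is that the rate of convergence of this flow can be bounded without any reference to the target.

The target does enter their estimate of the particle error, through a large power of $\mathrm e^{\operatorname{osc}(H)}$. This leaves two questions. How many particles are really needed? And does a smaller population at least settle quickly, possibly at a biased equilibrium?

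We answer the first question at the level of exponents, and the second one in the negative. The obstruction comes from the Metropolis ratio itself, which rewards a particle for its improvement rather than for its position. A few particles in very bad states can therefore displace a large population in good states. In our examples these stragglers accumulate over several generations, take over, and start to accumulate again.

Section 1.1 describes the models and states the results. Section 1.2 compares them with earlier work.

We write $\|f\|$ for the supremum norm, $\operatorname{osc}(f)=\sup f-\inf f$, $x_+=x\vee0$, and $\log_N$ for the logarithm in base $N$. The contraction coefficient of a Markov kernel $L$ is
$$\operatorname{dob}(L)=\sup_{u,v}\|L(u,\cdot)-L(v,\cdot)\|_{\rm tv}\in[0,1].$$

### 1.1 The models and the main results

Let $L$ be a Markov kernel on a measurable space $S$, with invariant probability $\nu$. For a bounded energy $H$ we set
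$$\pi=w\,\nu,\qquad w=\mathrm e^{-H}/\nu(\mathrm e^{-H}),\qquad k=\mathrm e^{\operatorname{osc}(H)}.$$
Let $K$ be a second Markov kernel such that
$$\nu(\mathrm dv)L(v,\mathrm du)=R(u,v)\,\nu(\mathrm du)K(u,\mathrm dv)$$
for some $R>0$. We take a version of $R$ for which $M(u,\mathrm dv)=K(u,\mathrm dv)R(u,v)$ is a Markov kernel. This kernel is the time reversal of $L$. The Metropolis ratio of [6] is
$$G(u,v)=R(u,v)\,w(v)/w(u).$$
If $K=L$ is $\nu$-reversible, then $R=1$ and $M=K$.

The population at time $n$ is $(U_n^i)_{1\leqslant i\leqslant N}$, with empirical measure $\mu_n^N$. Each parent $U_n^i$ independently produces a child $V_n^i$ with law $K(U_n^i,\cdot)$ and weight $G(U_n^i,V_n^i)$. Let $\widehat\mu_n^N$ be the normalized weighted empirical measure of the children. The next population is selected among the children. We only require that, given the children and the past, for every bounded $f$,
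$$\mathbb E\,\mu_{n+1}^N(f)=\widehat\mu_n^N(f),\qquad \operatorname{Var}\mu_{n+1}^N(f)\leqslant \widehat\mu_n^N(f^2)/N. \tag{1}$$
This holds for every unbiased rule with conditionally independent draws. It covers all the selection transitions of [6], as well as residual and stratified resampling.

We use two mixing conditions.

**(A)** For some $m\geqslant1$ and $l,r<\infty$, we have $R\leqslant r$ and $l^{-1}\nu\leqslant M^m(u,\cdot)\leqslant l\nu$ for all $u$.

**(B)** The measure $\nu$ is atomless, and $K$ and $L$ have densities with respect to $\nu$ with values in $[1/l,l]$.

Up to null sets, the condition on $M^m$ follows from the mixing condition (22) of [6]. Condition (B) implies (A) with $m=1$, and gives $l^{-2}\leqslant R\leqslant l^2$. Its simplest instance is that of *independent proposals*, $K(u,\cdot)=L(u,\cdot)=\nu$. In that case the mean field flow maps every distribution to $\pi$ in one step.

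**Exponential targets.** Assume (B) and fix $\beta>1$ and $\lambda>0$. Since $\nu$ is atomless, for each $N\geqslant 2$ there is a function $X:S\to(0,\lambda]$ whose law under $\nu$ has density proportional to $N^{-x}$. We call $X$ the *height* and put
$$H=-\beta X\log N,\qquad\text{so that}\qquad k=N^{\beta\lambda}. \tag{2}$$
Thus $X\log N$ is a standard exponential variable truncated at $\lambda\log N$, and $\beta$ is an inverse temperature. Under $\pi$ the height has density proportional to $N^{(\beta-1)x}$, so it concentrates at $\lambda$.

The behavior of the particles changes at the *Beraha numbers* $B_j=4\cos^2(\pi/j)$, where $\pi=3.14\ldots$ for once:
$$B_3=1,\quad B_4=2,\quad B_5=(3+\sqrt5)/2,\quad B_6=3,\quad\ldots,\quad B_j\uparrow4.$$

**Theorem 1.** *Assume (B). Consider the targets (2), where $\beta\in(1,4)$ is not a Beraha number, and start all particles at one point. There is an explicit sequence $(\sigma_n)_{n\geqslant1}$, depending only on $\beta$ and $a=\lambda\wedge1$, such that for every $n\geqslant1$ and $\eta>0$,*
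$$\mu_n^N\big(|X-\sigma_n|\leqslant\eta\big)\longrightarrow1\quad\text{in probability as }N\to\infty.$$
*Moreover:*

1. *If $\beta<2$ and $\beta\lambda>1$, then $\sigma_n=1/\beta+(1-\beta)^{n-1}(a-1/\beta)$.*
2. *If $2<\beta<1+\sqrt2$ and $\lambda\geqslant1$, then $\sigma_n\to1/(\beta-1)$.*
3. *If $1+\sqrt2\leqslant\beta<4$ and $\lambda\geqslant1$, then $\sigma_n$ has no limit.*

The second theorem produces cycles of every period $p\geqslant3$ and shows that they last for a polynomial time.

**Theorem 2.** *For each $p\geqslant3$ there is a nonempty open set $\mathcal W_p\subset(B_{p+2},B_{p+3})$ with the following property. In the setting of Theorem 1, let $\beta\in\mathcal W_p$, and let $\lambda<1$ be close enough to $1$, depending on $\beta$. Then, for some $b<\lambda$,*
$$\sigma_n=b\quad\text{for }n=p+1,\,2p+1,\ldots,\qquad \sigma_n=\lambda\quad\text{otherwise}.$$
*For every $\eta>0$ there is $c>0$ such that, for large $N$,*
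$$\mathbb P\Big(\mu_n^N\big(|X-\sigma_n|>\eta\big)\leqslant N^{-c}\ \text{ for all }1\leqslant n\leqslant N^c\Big)\geqslant1-N^{-c}. \tag{3}$$
*If the selection rule makes the population a homogeneous Markov chain with transition $\mathbf P_N$, then for some $c'>0$ we have $\operatorname{dob}(\mathbf P_N^n)\to1$ uniformly in $n\leqslant N^{c'}$.*

For instance, these conclusions hold for $\beta=11/4$ and $\lambda=9/10$, with the heights
$$0.9,\ \ 0.9,\ \ 0.9,\ \ 0.625,\ \ 0.9,\ \ 0.9,\ \ 0.625,\ \ 0.9,\ \ 0.9,\ \ 0.625,\ \ldots$$

The targets in Theorem 2 are easy at this population size, because $\|w\|=O(N^\lambda)=o(N)$. With independent proposals the first generation is ordinary importance resampling, with error $O(N^{(\lambda-1)/2})$. A single Metropolis chain mixes in $O(N^\lambda)$ steps [12], which is less than the cost of one generation. So the interaction destroys a sample that was already accurate.

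The third theorem shows that none of this can happen when $N\gg k$.

**Theorem 3.** *Assume (A). There is a constant $C=C(m,l,r)$ such that, for every bounded energy, every initial population, every $N\geqslant1$, $n\geqslant2m$ and $\|f\|\leqslant1$,*
$$\mathbb E\big(|\mu_n^N(f)-\pi(f)|^2\big)^{1/2}\leqslant C\sqrt{k/N}+4l^2\operatorname{dob}(L^{n-m}). \tag{4}$$

**Corollary 1.** *Assume (B) and let $\gamma\in(1/2,1)$. There are targets with $k^\gamma=N$ and sets $D_N$ such that $\pi(D_N)\to1$, while $\mu_n^N(D_N)\to0$ in probability for every fixed $n\geqslant2$. This holds for every selection rule satisfying (1), when all particles start at one point. In particular, $k$ cannot be replaced in (4) by any smaller power of $k$, whatever the two constants.*

### 1.2 Notes and outline

Theorem 2 of [6] has the form (4), with a much larger constant in place of $\sqrt k$. In the comparison with independent chains made there, that constant is of order $k^4$. The general time-uniform estimates, such as [5, Theorem 7.4.4], control each local error by the ratio between the extreme values of an iterated potential. This ratio is of order at least $k$ here, so that method requires at least $N\gg k^2$. Del Moral, Gerber and Jasra [7] recently obtained the time-uniform rate $N^{-1/2}$ on non-compact spaces, for every McKean selection, with constants depending on the model. Our concern is the sharp dependence on the target. The transformation by the ground state $1/w$ used in Section 4.2 is classical; see [5, 7, 13].

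Karjalainen, Lee, Singh and Vihola [11] proved that a strongly mixing particle filter forgets its initial state in $O(\log N)$ steps, and that this order is optimal. Their constants depend on bounds for the potentials. Theorem 2 shows that for interacting Metropolis models no such estimate, nor any subpolynomial one, can hold uniformly in the target.

The best choice of selection transition is raised as an open problem in [6]. Our results show that no choice in the class (1) changes the critical exponent or removes the cycles. A different failure of time-uniform approximation is the escape of particles to infinity on a non-compact space [3]. Nothing of that kind occurs under (B).

The idea that events of probability below $1/N$ must be removed from a mean field equation is due to Brunet and Derrida [2]. Piecewise linear limits for logarithms of population sizes appear in [9] and [4]. Cycles on that scale are known in adaptive dynamics, where they arise from non-transitive competition between types [4, 1]. The work closest in method is that of Desmarais, Schertzer and Talyigás [8], who derive a recursion for the logarithmic profile of a branching random walk with noisy selection. Selection acts there on positions, whereas here it acts on increments. The Beraha numbers enter through a sign change of Chebyshev polynomials, as they do in Jones's index theorem [10]. We know of no earlier example of such cycles for a Feynman–Kac particle model with a constant mean field map.

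Our targets depend on $N$, as they must by Theorem 3. We do not treat the Beraha values themselves, identify the stationary law of the particles, or give an upper bound on the lifetime of the cycles.

Section 2 defines the limiting dynamical system and studies its orbits. Section 3 compares it with the particles and proves Theorem 1. Section 4 contains the two long-time results, Theorems 2 and 3.

## 2 A piecewise affine model

This section is deterministic. We first define a map on polygonal profiles, and then describe the orbit which gives the sequence $\sigma_n$.

The following heuristic explains the definitions. Suppose that the lowest $N^\rho$ parents reach up to height $q(\rho)$. They produce about $N^{\rho-y}$ children of height $y$ if $\rho\geqslant y$, and none otherwise. A parent of height $q(\rho)$ gives such a child the weight $N^{\beta(y-q(\rho))}$. The total weight at height $y$ should thus be $N^{\omega_q(y)}$, where
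$$\omega_q(y)=A_q(y)+(\beta-1)y,\qquad A_q(y)=\sup_{y\leqslant\rho\leqslant1}\big(\rho-\beta q(\rho)\big),\qquad 0\leqslant y\leqslant a. \tag{5}$$
We take (5) as a definition for every bounded function $q$ on $[0,1]$. Clearly
$$\operatorname{osc}(\omega_q-\omega_{\tilde q})\leqslant\beta\operatorname{osc}(q-\tilde q). \tag{6}$$

### 2.1 Polygonal profiles

Until the end of Section 4.1, the integer $p\geqslant1$ is defined by $B_{p+2}<\beta<B_{p+3}$. Set
$$\kappa_0=\beta,\qquad\kappa_{j+1}=\beta-\beta/\kappa_j,\qquad P_0=1,\qquad P_j=\kappa_1\cdots\kappa_j.$$
In particular $P_1=\kappa_1=\beta-1$ and $P_2=\beta(\beta-2)$.

**Lemma 1.** *We have $P_{j+1}=\beta(P_j-P_{j-1})$ for $1\leqslant j\leqslant p$, and*
$$\kappa_0>\cdots>\kappa_{p-1}>1>\kappa_p>0>\kappa_{p+1}.$$

*Proof.* Write $\beta=4\cos^2\theta$ with $\pi/(p+3)<\theta<\pi/(p+2)$. The numbers
$$\beta^{j/2}\sin((j+2)\theta)/\sin(2\theta)$$
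satisfy the stated linear recursion. They equal $1/\beta$ for $j=-1$ and $1$ for $j=0$. They are positive for $j\leqslant p$ and negative for $j=p+1$. Their successive ratios satisfy the recursion for $\kappa_j$, so they are the $P_j$.

The map $\kappa\mapsto\beta-\beta/\kappa$ is increasing on $(0,\infty)$ and has the sign of $\kappa-1$. Since $\kappa_1<\kappa_0$, the inequalities follow. □

Let
$$\Delta=\{t=(t_0,\ldots,t_{p-1}):0\leqslant t_0\leqslant\cdots\leqslant t_{p-1}\leqslant1\},$$
with the conventions $t_{-1}=0$, $t_p=1$ and $s_j=t_j\wedge a$. For $t\in\Delta$, let $q_t$ be the continuous function which vanishes on $[0,t_0]$ and has slope $1/\kappa_j$ on $[t_{j-1},t_j]$ for $1\leqslant j\leqslant p$. We write $\omega_t$ for $\omega_{q_t}$. Define $\sigma(t)=s_{p-1}$, and define $T:\Delta\to\Delta$ by
$$T(t)_j=\Big(1-\sum_{i=j}^{p-1}\kappa_{i+1}(s_i-s_{i-1})\Big)_+,\qquad0\leqslant j<p. \tag{7}$$
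The sequence of Theorem 1 is given by
$$t(0)=(1,\ldots,1),\qquad t(n+1)=T(t(n)),\qquad\sigma_{n+1}=\sigma(t(n)). \tag{8}$$

For a continuous function $\Psi$ we put $\Psi^{-1}(\rho)=\min\{y\geqslant0:\Psi(y)\geqslant\rho\}$.

**Lemma 2.** *The function $\omega_t$ has slope $\kappa_{j+1}$ on $[s_{j-1},s_j]$ for $0\leqslant j\leqslant p$. The function $\Psi_t=1+\omega_t-\omega_t(\sigma(t))$ satisfies*
$$\Psi_t(y)\leqslant1-\bar\kappa\,|y-\sigma(t)|,\qquad \bar\kappa=\kappa_p\wedge|\kappa_{p+1}|. \tag{9}$$
*On $[0,1]$, the function $\Psi_t^{-1}$ differs from $q_{T(t)}$ by a constant.*

*Proof.* The function $\rho-\beta q_t(\rho)$ has slope $1$ on $[0,t_0]$ and slope $1-\beta/\kappa_j<0$ on $[t_{j-1},t_j]$ for $j\geqslant1$. The supremum in (5) is therefore attained at $y\vee t_0$. This gives the slopes $\beta-1=\kappa_1$ and $\beta-\beta/\kappa_j=\kappa_{j+1}$. Lemma 1 then gives (9).

Finally, $\Psi_t$ increases to $1$ on $[0,\sigma(t)]$, and $T(t)_j=\Psi_t(s_{j-1})_+$. Inverting $\Psi_t$ piece by piece gives the last assertion. □

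### 2.2 Cycles and equilibria

For $p\geqslant3$ we set
$$\mathcal W_p=\{\beta\in(B_{p+2},B_{p+3}):P_{p-1}-P_p>1\}.$$
This set is open. It is nonempty because $P_{p-1}\geqslant\kappa_1>B_5-1>1$, while $P_p\to0$ as $\beta\downarrow B_{p+2}$.

Put $b=1-\kappa_pa$ and $d^*=1\wedge\kappa_1b$. Let $F$ be the result of applying the maps
$$d\longmapsto1\wedge\kappa_j(d+a-1)_+,\qquad j=2,\ldots,p-1,$$
in this order. We consider the following condition on $(\beta,a)$.

**(C)** We have $p\geqslant3$, $b<a$, and $F=1$ on a neighborhood of $d^*$ in $[0,1]$.

For $\beta=11/4$ and $a=9/10$ we have $p=3$, $(\kappa_1,\kappa_2,\kappa_3)=(7/4,\,33/28,\,5/12)$, $b=5/8$ and $d^*=1$. Since $\kappa_2a>1$, condition (C) holds.

**Lemma 3.** *If $\beta\in\mathcal W_p$, then (C) holds for all $a\leqslant1$ close enough to $1$. Under (C), put $\mathbf b=(b,\ldots,b)$. Then*
$$T(\mathbf b)=(1-d^*,1,\ldots,1),\qquad T^{p-1}(1-d,1,\ldots,1)=\mathbf b\quad\text{for all $d$ near $d^*$}. \tag{10}$$
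*Moreover $t(n)=\mathbf b$ and $\sigma_{n+1}=b$ when $n$ is a positive multiple of $p$. For all other $n\geqslant 0$ we have $\sigma_{n+1}=a$.*

*Proof.* For $a=1$ and $d=d^*$, the quantity compared with $1$ in the last map defining $F$ is
$$\kappa_{p-1}\big(1\wedge P_{p-2}(1-\kappa_p)\big)=\kappa_{p-1}\wedge(P_{p-1}-P_p)>1.$$
Also $b<1$. The first assertion follows by continuity.

Assume (C). Since $F\leqslant\kappa_{p-1}a$, we have $\kappa_ja\geqslant1$ for $j\leqslant p-1$. Let $\mathbf e_j\in\Delta$ consist of $j$ zeros followed by ones. Formula (7) gives $T(\mathbf e_j)=\mathbf e_{j+1}$ for $j\leqslant p-2$, then $T(\mathbf e_{p-1})=\mathbf b$, and also the first identity in (10).

Next suppose that $1\leqslant j\leqslant p-2$, $t_{j-1}=1-d$ and $t_j=1$. Then (7) gives
$$T(t)_j=1-\big(1\wedge\kappa_{j+1}(d+a-1)_+\big),\qquad T(t)_{j+1}=1.$$
Hence $T^{p-2}(1-d,1,\ldots,1)=\mathbf e_{p-1}$ whenever $F(d)=1$. This proves (10). Every point of the orbit other than $\mathbf b$ has last coordinate $1$, which gives the values of $\sigma_n$. □

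**Proposition 1.** *The sequence (8) has properties 1, 2 and 3 of Theorem 1.*

*Proof.* For $p=1$ we have $\sigma_1=a$ and $\sigma_{n+1}=a\wedge(1-(\beta-1)\sigma_n)$. Property 1 follows by induction.

From now on $a=1$ and $p\geqslant2$. Let $d_j(n)=t_j(n)-t_{j-1}(n)$ for $0\leqslant j\leqslant p$. These numbers sum to $1$, and $\sigma_{n+1}=1-d_p(n)$. By (7), for $1\leqslant j\leqslant p$,
$$d_j(n+1)\leqslant\kappa_jd_{j-1}(n),\quad\text{with equality for all $j$ if }d_0(n+1)>0. \tag{11}$$

*Property 2.* Here $p=2$, $\kappa=\beta-1\in(1,\sqrt2)$ and $P_2=\kappa^2-1\in(0,1)$. With $\xi_n=d_1(n)/\kappa$, formula (7) reads $d_2(n+1)=P_2\xi_n$ and, for $n\geqslant1$,
$$\xi_{n+1}=\min\big\{1-\kappa\xi_n-P_2\xi_{n-1},\ (1-P_2\xi_n)/\kappa\big\}.$$
Put $\xi^*=1/(\kappa^2+\kappa)$, $\zeta_n=\xi_n-\xi^*$ and $\widehat\zeta=-\kappa\zeta_n-P_2\zeta_{n-1}$. The positive definite form $\mathcal E(x,y)=x^2+2xy/\kappa+y^2$ satisfies
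$$\mathcal E(\widehat\zeta,\zeta_n)=\mathcal E(\zeta_n,\zeta_{n-1})-(2-\kappa^2)(\zeta_n+\kappa\zeta_{n-1})^2.$$
If the minimum is attained by its first term, then $\zeta_{n+1}=\widehat\zeta$. Otherwise $\zeta_{n+1}<\widehat\zeta$ and
$$\zeta_{n+1}+\zeta_n/\kappa=\big(1+(1-P_2)\xi_n\big)/\kappa-1/\kappa^2>0,$$
so $\mathcal E(\cdot,\zeta_n)$ is increasing on $[\zeta_{n+1},\infty)$. In both cases $\mathcal E(\zeta_{n+1},\zeta_n)\leqslant\mathcal E(\widehat\zeta,\zeta_n)$.

It follows that $\zeta_n+\kappa\zeta_{n-1}\to0$. Since $\zeta_n$ is bounded and $\kappa>1$, this forces $\zeta_n\to0$. Hence $\sigma_n\to1-P_2\xi^*=1/\kappa$.

*Property 3.* If $\beta\in\mathcal W_p$, Lemma 3 applies. In the remaining cases we claim that
$$\chi(z)=\sum_{j=0}^pP_jz^{p-j}$$
has at most one root in the open unit disc, counted with multiplicity.

- For $p=2$, the product of the roots is $\beta(\beta-2)\geqslant1$.
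- For $p=3$, the inequality $P_2-P_3=\beta(\beta-1)(3-\beta)\leqslant1$ forces $\beta>2.7$. If two roots lay in the disc, we could choose them so that the third one, $-x$, is real. Their product would be
$$P_2-x(P_1-x)\geqslant P_2-P_1^2/4=\tfrac34(\beta-1)^2-1>1,$$
which is impossible.
- For $p\geqslant4$, we have $\beta>3$, $P_{p-1}\geqslant P_2>3$ and $0<P_{p-1}-P_p\leqslant1$, so $P_p>2$. By Lemma 1,
$$(z^2-\beta z+\beta)\chi(z)=z^{p+2}-z^{p+1}+\beta(P_{p-1}-P_p)z+\beta P_p.$$
On the disc, the right side has modulus at least $2\beta-\beta-2>0$.

This proves the claim. Suppose now that $d_p(n)$ converges. The sums $\tau_j=d_j+\cdots+d_p$ satisfy $\tau_0=1$ and, by (7),
$$\tau_{j+1}(n+1)\geqslant\kappa_p\big(\tau_j(n)-d_p(n)\big),\qquad0\leqslant j<p.$$
A zero limit would give $\liminf d_p(n)\geqslant\kappa_p^p$, which is absurd. So the limit is positive.

By (11), $d_p(n+p)\leqslant P_pd_0(n)$, so $d_0(n)>0$ for large $n$. On the other hand $d_0(1)=0$. Let $n_0$ be the last time at which $d_0$ vanishes, and now put
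$$\xi_i=d_0(n_0+i)\quad(i\geqslant0),\qquad\xi_{-j}=d_j(n_0)/P_j\quad(1\leqslant j\leqslant p).$$
By (11), $d_j(n_0+i)=P_j\xi_{i-j}$ for $i\geqslant0$. Therefore $\sum_jP_j\xi_{i-j}=1$, and $\xi_i$ converges to $\xi^*=1/\sum_jP_j$.

The sequence $(\xi_i-\xi^*)_{i\geqslant-p}$ solves the linear recursion with characteristic polynomial $\chi$, and $\chi(0)\neq0$. It tends to zero and equals $-\xi^*$ at $i=0$. By the claim it must be $-\xi^*z^i$ for some real $z$ with $0<|z|<1$. Then $\xi_{-2}=\xi^*(1-z^{-2})<0$, a contradiction. □

## 3 Interacting processes on the logarithmic scale

We now compare one generation of the particle model with one application of $T$. The probabilistic estimates are collected in Section 3.1. The comparison itself, in Section 3.2, is deterministic.

We assume (B) and (2). For a population with ordered heights $x_1\leqslant\cdots\leqslant x_N$, define the *profile*
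$$q(\rho)=x_{\lceil N^\rho/2\rceil},\qquad0\leqslant\rho\leqslant1.$$
Thus $q(0)$ is the lowest height and $q(1)$ is the median. The profile of the next generation is denoted by $q'$.

Fix an integer $J\geqslant2$, and put $\varepsilon=a/J$ and $y_j=j\varepsilon$. Constants $C$ depend only on $\beta$ and $\lambda$, and may change from line to line. All statements hold for $N$ larger than a threshold which depends only on $\varepsilon,\beta,\lambda$ and $l$.

### 3.1 Mutation and selection estimates

Define the cells $I_j=(y_j,y_{j+1}]$ for $0\leqslant j\leqslant J-2$, and $I_{J-1}=(a-\varepsilon,a+\varepsilon]$. Let $W$ be the total weight of the children, and $W_j$ the weight of those with height in $I_j$. Let $N_j$ be the number of selected particles with height in $I_j$, and put $\overline N_j=NW_j/W$.

A step is called *good* if no child has height above $a+\varepsilon$ and, for all $0\leqslant j<J$,
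$$\omega_q(y_{j+1})-4\beta\varepsilon\leqslant\log_NW_j\leqslant\omega_q\big((y_j-\varepsilon)_+\big)+4\beta\varepsilon, \tag{12}$$
$$N_j\leqslant N^\varepsilon\,\overline N_j,\qquad\text{and}\qquad N_j\geqslant\overline N_j/2\ \text{ whenever }\overline N_j\geqslant N^\varepsilon. \tag{13}$$

**Lemma 4.** *Whatever the past and the current population, a step is good with probability $1-O(N^{-\varepsilon})$. The implied constant depends only on $J$ and $l$.*

*Proof.* A child above $a+\varepsilon$ can exist only if $\lambda>1$. The probability of this event is then at most $lN\cdot N^{-1-\varepsilon}$.

Fix $j$, and write $z=y_j$ and $z_-=(z-\varepsilon)_+$. The children fall in $I_j$ independently, each with probability between $N^{-z}/(2l)$ and $lN^{-z}$. If the child of the parent of rank $i$ does so, its weight lies between $l^{-2}N^{\beta(z-x_i)}$ and $l^2N^{\beta(z+2\varepsilon-x_i)}$.

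*Upper bound in (12).* With probability at least $1-lN^{-\varepsilon}$, no parent of rank $i<N^{z_-}/2$ has its child in $I_j$. Every other rank satisfies
$$i\,N^{-\beta x_i}\leqslant N^{A_q(z_-)}.$$
To see this, take $\rho=\log_N(2i)$ in (5) if $2i\leqslant N$, and $\rho=1$ otherwise. Summing $1/i$, we find that the expected contribution of these ranks to $W_j$ is at most
$$l^3(1+\log N)\,N^{\omega_q(z_-)+(3\beta-1)\varepsilon}.$$
Markov's inequality gives the bound.

*Lower bound in (12).* Choose $\rho\in[z+\varepsilon,1]$ with $\rho-\beta q(\rho)\geqslant A_q(z+\varepsilon)-\varepsilon$. The lowest $\lceil N^\rho/2\rceil$ parents have on average at least $N^{\rho-z}/(4l)\geqslant N^\varepsilon/(4l)$ children in $I_j$. By Chebyshev's inequality they have at least half of that average with probability at least $1-16lN^{-\varepsilon}$. In that case
$$W_j\geqslant(8l^3)^{-1}N^{\rho-z+\beta(z-q(\rho))}\geqslant(8l^3)^{-1}N^{\omega_q(z+\varepsilon)-\beta\varepsilon}.$$

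*Proof of (13).* By (1), given the children, $N_j$ has mean $\overline N_j$ and variance at most $\overline N_j$. The inequalities of Markov and Chebyshev bound the two failure probabilities by $N^{-\varepsilon}$ and $4N^{-\varepsilon}$.

A union bound over the $J$ cells completes the proof. □

### 3.2 Evolution of the profile

The next lemma converts counts into quantiles. We state it locally because Section 4.1 needs that form.

**Lemma 5.** *Consider a good step. Let $\Psi$ be continuous and piecewise affine on $[0,y_*]\subset[0,a]$, with slopes at least $\kappa_p$. Let $\alpha\geqslant\varepsilon$, and suppose that*
$$|\log_N\overline N_j-\Psi(y_j)|\leqslant\alpha$$
*for all cells with $y_j\leqslant y_*$. Let $\rho\in[0,1]$ satisfy $\rho\leqslant\Psi(y_*)$. Put $y=\Psi^{-1}(\rho)$ and $C_0=3+3/\kappa_p$. Then $q'(\rho)\geqslant y-C_0\alpha$. If $y+C_0\alpha\leqslant y_*$, then also $q'(\rho)\leqslant y+C_0\alpha$.*

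*Proof.* Put $D=3\alpha/\kappa_p$. The lower bound is trivial if $y\leqslant D$. Otherwise $\Psi(y)=\rho$, and by (13) every cell with $y_j\leqslant y-D$ has
$$N_j\leqslant N^{\varepsilon+\rho-2\alpha}\leqslant N^{\rho-\varepsilon}.$$
These cells cover $(0,y-D]$ and together hold fewer than $N^\rho/2$ particles. Hence $q'(\rho)>y-D$.

For the upper bound, take $y_j\in[y+D,y+D+\varepsilon)$. Then $\overline N_j\geqslant N^{\rho+2\alpha}$, so $N_j\geqslant N^\rho$ by (13). Hence $q'(\rho)\leqslant y_j+2\varepsilon$. □

**Proposition 2.** *Let $t\in\Delta$ and suppose that $\operatorname{osc}(\omega_q-\omega_t)\leqslant\delta$. If the step is good, then*
$$|\log_N\overline N_j-\Psi_t(y_j)|\leqslant C(\delta+\varepsilon)\quad\text{for all }j<J, \tag{14}$$
$$\operatorname{osc}\big(q'-q_{T(t)}\big)\leqslant C(\delta+\varepsilon). \tag{15}$$
*In addition, all but at most $N^{1-\varepsilon}$ of the new particles have height within $C(\delta+\varepsilon)$ of $\sigma(t)$.*

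*Proof.* By Lemma 2, $\omega_t$ has a Lipschitz constant which depends only on $\beta$. So (12) gives a number $c_q$ such that
$$|\log_NW_j-\omega_t(y_j)-c_q|\leqslant C(\delta+\varepsilon)$$
for all $j$. Since $W=\sum_jW_j$ and $J\leqslant N^\varepsilon$, we also have $|\log_NW-\omega_t(\sigma(t))-c_q|\leqslant C(\delta+\varepsilon)$. This proves (14).

Let $\alpha\geqslant\varepsilon$ be the right side of (14). By (9) and (13), a cell with $|y_j-\sigma(t)|\geqslant(\alpha+3\varepsilon)/\bar\kappa$ holds at most $N^{1-2\varepsilon}$ particles. This proves the last assertion. In particular the median satisfies $q'(1)\leqslant\sigma(t)+C\alpha$.

Now apply Lemma 5 with $\Psi=\Psi_t$ and $y_*=\sigma(t)$. For every $\rho\in[0,1]$ it gives the lower bound on $q'(\rho)$, and it gives the upper bound unless $y+C_0\alpha>\sigma(t)$. In that remaining case,
$$q'(\rho)\leqslant q'(1)\leqslant y+(C_0+C)\alpha.$$
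Thus $\|q'-\Psi_t^{-1}\|\leqslant C\alpha$, and Lemma 2 gives (15). □

*Proof of Theorem 1.* Write $q^{(n)}$ for the profile at time $n$. Both $q^{(0)}$ and $q_{t(0)}$ are constant. By Lemma 4, the first $n$ steps are good with probability tending to one. On this event, (6) and Proposition 2 give by induction
$$\operatorname{osc}\big(q^{(n)}-q_{t(n)}\big)\leqslant C^n\varepsilon,\qquad\mu_n^N\big(|X-\sigma_n|>C^n\varepsilon\big)\leqslant N^{-\varepsilon}. \tag{16}$$
Since $\varepsilon$ can be taken arbitrarily small, the convergence follows. The remaining assertions are Proposition 1. □

## 4 Asymptotic analysis

The error in (16) grows exponentially with time, so a further argument is needed for long horizons. In Section 4.1 we show that each passage around a cycle erases the previous errors. In Section 4.2 we turn to large populations and prove the uniform estimate.

### 4.1 Stability of the cycles

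The point of the next lemma is that its conclusion does not involve $\delta$.

**Lemma 6.** *Assume (C) and $\lambda<1$. There are constants $\delta_0>0$ and $C_1<\infty$, depending only on $\beta$ and $\lambda$, with the following property. Let $\varepsilon\leqslant\delta\leqslant\delta_0$. If $\operatorname{osc}(q^{(n)}-q_{\mathbf b})\leqslant\delta$ and the next $p$ steps are good, then*
$$\operatorname{osc}\big(q^{(n+p)}-q_{\mathbf b}\big)\leqslant C_1\varepsilon.$$

*Proof.* Write $q=q^{(n)}$ and $q'=q^{(n+1)}$.

*The old error is reduced to a single parameter.* The oscillation of $q$ on $[0,b]$ is at most $\delta$. Hence $\rho-\beta q(\rho)<b-\beta q(b)$ for $\rho<b-\beta\delta$. It follows that $A_q$ is constant on $[0,b-\beta\delta]$, so $\omega_q$ is exactly affine there, with slope $\kappa_1$. Put
$$\Psi(y)=1+\omega_q(0)-\log_NW+\kappa_1y,\qquad y_*=b-\beta\delta-\varepsilon.$$
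By (12), $|\log_N\overline N_j-\Psi(y_j)|\leqslant C\varepsilon$ whenever $y_j\leqslant y_*$. Comparing this with (14) for $t=\mathbf b$ and $j=0$, we get
$$|\Psi(0)-(1-\kappa_1b)|\leqslant C\delta.$$
In particular $\Psi(y_*)\geqslant1-C\delta$.

Now $\Psi^{-1}(\rho)=(\rho-\Psi(0))_+/\kappa_1$. Up to a constant this is $q_{\tilde t}$, where
$$\tilde t=(1-\tilde d,1,\ldots,1),\qquad\tilde d=1-\Psi(0)_+,\qquad|\tilde d-d^*|\leqslant C\delta.$$
For $\delta_0$ small, Lemma 5 with $\alpha=C\varepsilon$ yields a number $\rho_1\in[1-C\delta,1]$ such that
$$\operatorname{osc}_{[0,\rho_1]}\big(q'-q_{\tilde t}\big)\leqslant C\varepsilon. \tag{17}$$

*The rest of the profile has no effect on the next step.* For $\delta_0$ small we have $F(\tilde d)=1$. This implies $\tilde d>1-a$, that is, $\tilde t_0<a$. So $\rho-\beta q_{\tilde t}(\rho)$ has slope $-1/(\beta-1)$ on $[a,1]$.

Since $a=\lambda<1$, we may also assume $\rho_1>a$. For $\rho\in[\rho_1,1]$, the monotonicity of $q'$ and (17) give
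$$\rho-\beta q'(\rho)\leqslant1-\beta q'(\rho_1)\leqslant a-\beta q'(a)-\frac{\rho_1-a}{\beta-1}+C\delta.$$
If $\delta_0$ is small compared with $1-a$, the right side is less than $a-\beta q'(a)$. Thus, for $y\leqslant a$, the supremum in (5) can be restricted to $\rho\leqslant\rho_1$, both for $q'$ and for $q_{\tilde t}$. By (17),
$$\operatorname{osc}(\omega_{q'}-\omega_{\tilde t})\leqslant C\varepsilon.$$

*The remaining parameter is forgotten.* Applying Proposition 2 and (6) to the following $p-1$ steps, we find that $q^{(n+p)}-q_{T^{p-1}(\tilde t)}$ has oscillation at most $C_1\varepsilon$. By (10), $T^{p-1}(\tilde t)=\mathbf b$. □

In view of Lemma 3, the following statement contains Theorem 2 and the numerical example after it.

**Theorem 4.** *In the setting of Theorem 1, the conclusions of Theorem 2 hold whenever $\lambda<1$ and (C) is satisfied, with $b=1-\kappa_p\lambda$.*

*Proof.* The values of $\sigma_n$ are given by Lemma 3. Increase $C_1\geqslant1$ so that it also dominates the constant in (16) for $n=p$. Take $\varepsilon$ so small that $\delta=C_1\varepsilon\leqslant\delta_0$.

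As long as all steps are good, Lemma 6 gives $\operatorname{osc}(q^{(n)}-q_{\mathbf b})\leqslant C_1\varepsilon$ at every positive multiple $n$ of $p$. Applying Proposition 2 at most $p$ times between these moments, we obtain
$$\mu_n^N\big(|X-\sigma_n|>C\varepsilon\big)\leqslant N^{-\varepsilon},$$
with $C$ independent of $n$.

Decrease $\varepsilon$ so that $C\varepsilon\leqslant\eta$, and put $c=\varepsilon/3$. By Lemma 4, the first $N^c$ steps are all good except with probability $O(N^{-2c})$. This proves (3).

For the last assertion, take $\eta<(\lambda-b)/2$ and an integer $n\equiv1\pmod p$ in $[N^c/2,N^c-1]$. By (3), the laws of the population at times $n$ and $n+1$ are at total variation distance at least $1-2N^{-c}$. They are the images under $\mathbf P_N^n$ of the laws at times $0$ and $1$. Hence $\operatorname{dob}(\mathbf P_N^n)\geqslant1-2N^{-c}$. This coefficient is non-increasing in $n$, so any $c'<c$ will do. □

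### 4.2 A uniform convergence theorem

We now assume (A) and allow any bounded energy. Constants $C$ depend only on $m,l$ and $r$. We may suppose that $N\geqslant rk$, since (4) is trivial otherwise.

Put $h=1/w$, so that $\|h\|\,\|w\|=k$, and define
$$g_n=\frac1N\sum_{i=1}^NG(U_n^i,V_n^i),\qquad\widetilde\mu_n(\varphi)=\frac{\mu_n^N(h\varphi)}{\mu_n^N(h)},\qquad\overline w=(r+1)w+Mw.$$
For a starting time $n_0$ we introduce the random measures
$$\Gamma_j(\varphi)=g_{n_0}\cdots g_{n_0+j-1}\,\frac{\mu_{n_0+j}^N(h\varphi)}{\mu_{n_0}^N(h)},\qquad j\geqslant0.$$
Thus $\Gamma_0=\widetilde\mu_{n_0}$. We write $\mathbb E_j$ and $\operatorname{Var}_j$ for the mean and variance given the process up to the population at time $n_0+j$.

**Lemma 7.** *For every bounded $\varphi$,*
$$\mathbb E_j\Gamma_{j+1}(\varphi)=\Gamma_j(M\varphi),\qquad\operatorname{Var}_j\Gamma_{j+1}(\varphi)\leqslant\frac{\|h\|}N\,\Gamma_j(\overline w)\,\Gamma_j\big(M(\varphi^2)\big). \tag{18}$$
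*Moreover, for every $n\geqslant0$,*
$$\big\|\widetilde\mu_n(\varphi)-\widetilde\mu_0(M^n\varphi)\big\|_{\mathbb L_2}\leqslant C\sqrt{k/N}\,\operatorname{osc}(\varphi). \tag{19}$$

*Proof.* Condition on the process up to a population with empirical measure $\mu=\mu_n^N$. Given the children as well, $g_n\mu_{n+1}^N(h\varphi)$ has mean
$$\frac1N\sum_ih(U_n^i)R(U_n^i,V_n^i)\varphi(V_n^i).$$
This sum of independent terms has mean $\mu(hM\varphi)$ and variance at most $r\|h\|\,\mu(hM(\varphi^2))/N$.

By (1), selection adds a variance of at most $\mathbb E(g_n\Theta)/N$, where
$$\Theta=\frac1N\sum_iG(U_n^i,V_n^i)\,(h\varphi)^2(V_n^i).$$
Separating the diagonal terms, and using $\|G\|\leqslant rk\leqslant N$, we get
$$\mathbb E(g_n\Theta)\leqslant(\mathbb Eg_n+1)\,\mathbb E\Theta\leqslant\big(\mu(hMw)+1\big)\,\|h\|\,\mu\big(hM(\varphi^2)\big).$$
Since $r+1+\mu(hMw)=\mu(h\overline w)$, this proves (18).

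To prove (19), let $\psi=\varphi-\widetilde\mu_{n_0}(M\varphi)$, so that $\|\psi\|\leqslant\operatorname{osc}(\varphi)$. We have
$$\widetilde\mu_{n_0+1}(\psi)=\Gamma_1(\psi)+\widetilde\mu_{n_0+1}(\psi)\big(1-\Gamma_1(1)\big).$$
The variables $\Gamma_1(\psi)$ and $1-\Gamma_1(1)$ are conditionally centered, and $\|h\|\,\|\overline w\|\leqslant(r+2)k$. Hence (18) gives
$$\big\|(\widetilde\mu_{n_0+1}-\widetilde\mu_{n_0}M)(\varphi)\big\|_{\mathbb L_2}\leqslant2\sqrt{(r+2)k/N}\,\operatorname{osc}(\varphi).$$
Apply this to $M^{n-n_0-1}\varphi$ and sum over $0\leqslant n_0<n$. Since $\operatorname{dob}(M^m)\leqslant1-1/l$, we have $\sum_j\operatorname{dob}(M^j)\leqslant ml$, and (19) follows. □

To recover $\mu_n^N(f)$ from $\widetilde\mu_n$ we need the test function $wf$, whose norm can be large. We avoid paying for this norm by treating the last $2m$ steps with a stopped martingale.

*Proof of Theorem 3.* Put $\bar f=(f-\pi(f))/2$ and $n_0=n-2m$. By (18),
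$$Y_j=\Gamma_j(M^{2m-j}w),\qquad Z_j=\Gamma_j\big(M^{2m-j}(w\bar f)\big),\qquad0\leqslant j\leqslant2m,$$
are martingales, and $\mu_n^N(\bar f)=Z_{2m}/Y_{2m}$. Since $\nu(w)=1$, condition (A) gives
$$1/l\leqslant M^iw\leqslant l\qquad\text{for }i\geqslant m. \tag{20}$$
In particular $Y_0\in[1/l,l]$.

Let $\tau$ be the first $j$ with $|Y_j-Y_0|>Y_0/2$, or $2m$ if there is none. For $j<\tau$ we have $Y_j\leqslant2l$. The next increment of either martingale corresponds in (18) to a function with $|\varphi|\leqslant M^{2m-j-1}w$. We bound its conditional variance on $\{j<\tau\}$ in two cases.

- If $j<m$, then (20) gives $\Gamma_j(M(\varphi^2))\leqslant lY_j$ and $\Gamma_j(1)\leqslant lY_j$. The variance is at most $(r+2)l^2Y_j^2\,k/N\leqslant Ck/N$.
- If $j\geqslant m$, then $\Gamma_j(M(\varphi^2))\leqslant\|w\|Y_j$, so the variance is at most $2l\,\Gamma_j(\overline w)\,k/N$. By (18) and (20), $\mathbb E_0\Gamma_j(\overline w)=\Gamma_0(M^j\overline w)\leqslant(r+2)l$.

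Summing over $j$, we obtain
$$\mathbb E(Y_\tau-Y_0)^2+\mathbb E(Z_\tau-Z_0)^2\leqslant Ck/N.$$
The event $\{|Y_\tau-Y_0|>Y_0/2\}$ therefore has probability at most $Ck/N$. Outside it, $\tau=2m$ and $Y_{2m}\geqslant1/(2l)$. As $|\bar f|\leqslant1$, we conclude that
$$\|\mu_n^N(\bar f)\|_{\mathbb L_2}\leqslant C\sqrt{k/N}+2l\,\|Z_0\|_{\mathbb L_2}.$$

By (20), the function $M^{2m}(w\bar f)$ is bounded by $l$. So (19) gives
$$\|Z_0\|_{\mathbb L_2}\leqslant C\sqrt{k/N}+\|M^n(w\bar f)\|.$$
Finally, let $\varrho_u\leqslant l$ be the density of $M^m(u,\cdot)$ with respect to $\nu$. Since $M$ is the time reversal of $L$ and $\pi(\bar f)=0$,
$$|M^n(w\bar f)(u)|=\big|\pi\big(\bar f\,L^{n-m}\varrho_u\big)\big|\leqslant l\operatorname{dob}(L^{n-m}).$$
Combining the last three bounds proves (4). □

*Proof of Corollary 1.* Choose $\lambda\in(1/(2\gamma),1)$ and $\beta=1/(\gamma\lambda)\in(1,2)$. The targets (2) then satisfy $k^\gamma=N$ and $\beta\lambda>1$.

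By property 1 of Theorem 1, there is $\eta>0$ such that $\sigma_n\leqslant\lambda-2\eta$ for all $n\geqslant2$. The sets $D_N=\{X>\lambda-\eta\}$ therefore have the required properties.

Suppose that (4) held with $k^{\gamma'}$ in place of $k$, for some $\gamma'<1$ and some constants independent of the target. Take $\gamma>\gamma'$, and fix $n$ so large that the second term is below $1/2$. For $f=1_{D_N}$, the left side tends to $1$ as $N\to\infty$, while the first term on the right tends to $0$. This is a contradiction. □

## References

1. A. Bovier, A. Kraut, Stochastic individual-based models, arXiv:2607.11520 (2026).
2. É. Brunet, B. Derrida, Shift in the velocity of a front due to a cutoff, *Phys. Rev. E*, vol. 56, pp. 2597–2604 (1997).
3. M. Caffarel, P. Del Moral, L. de Montella, On the mathematical foundations of diffusion Monte Carlo, *J. Math. Phys.*, vol. 66 (2025).
4. N. Champagnat, S. Méléard, V. C. Tran, Stochastic analysis of emergence of evolutionary cyclic behavior in population dynamics with transfer, *Ann. Appl. Probab.*, vol. 31, pp. 1820–1867 (2021).
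5. P. Del Moral, *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*, Springer, New York (2004).
6. P. Del Moral, A. Doucet, On a class of genealogical and interacting Metropolis models, *Séminaire de Probabilités XXXVII*, Lecture Notes in Math. 1832, Springer, pp. 415–446 (2003).
7. P. Del Moral, M. Gerber, A. Jasra, A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models, arXiv:2612.36283 (2026).
8. C. Desmarais, E. Schertzer, Z. Talyigás, $K$-branching random walk with noisy selection: large population limits and phase transitions, arXiv:2509.26254 (2025).
9. R. Durrett, J. Mayberry, Traveling waves of selective sweeps, *Ann. Appl. Probab.*, vol. 21, pp. 699–744 (2011).
10. V. F. R. Jones, Index for subfactors, *Invent. Math.*, vol. 72, pp. 1–25 (1983).
11. J. Karjalainen, A. Lee, S. S. Singh, M. Vihola, On the forgetting of particle filters, arXiv:2309.08517 (2023).
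12. K. L. Mengersen, R. L. Tweedie, Rates of convergence of the Hastings and Metropolis algorithms, *Ann. Statist.*, vol. 24, pp. 101–121 (1996).
13. M. Rousset, On the control of an interacting particle estimation of Schrödinger ground states, *SIAM J. Math. Anal.*, vol. 38, pp. 824–844 (2006).
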